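# The Exact Complexity of Adaptive Momentum for Hölder Smooth Functions: Memory Has a Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive Momentum, due to Bensaid, Poëtte and Turpault, selects the time step of the heavy ball by backtracking on its mechanical energy. Each linesearch starts from a multiple of the previous step. Its convergence theory requires a locally Lipschitz gradient, and we study the case of a $\gamma$-Hölder gradient, $0<\gamma<1$. Fix the hyperparameters, with Armijo constant below $1/2$, and consider lower bounded functions in dimension at least two. The worst-case number of iterations needed to reach a gradient of norm $\varepsilon$ has exact order
$$\varepsilon^{-\frac{(1+\gamma)^2}{2\gamma^2}}\ \ \left(\gamma>\tfrac12\right),\qquad \varepsilon^{-9/2}\log\tfrac1\varepsilon\ \ \left(\gamma=\tfrac12\right),\qquad \varepsilon^{-\frac{3+\gamma}{2\gamma}-\frac{1-\gamma}{3\gamma-1}}\ \ \left(\tfrac13<\gamma<\tfrac12\right).$$
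For $\gamma\le1/3$ it is infinite: the iterates can converge to a non-critical point of a coercive Łojasiewicz function of one variable. For $\gamma>1/3$ and dimension at least three, we also find the exact complexity under a Łojasiewicz inequality of exponent $\alpha\le1/2$ on the initial sublevel set. The transitions at $1/2$ and $1/3$ come from the memory of the linesearch. Without it, the first of the three orders is an upper bound for every $\gamma$.

**AMS classification:** 90C26, 90C60, 65K05.

## 1. Introduction

**A linesearch on the energy**

The Armijo rule [2] tunes gradient descent (GD) by asking for a sufficient decrease of the cost $\mathcal R:\mathbb R^N\to\mathbb R$. Polyak's Momentum [17] is not a descent method, so the rule does not apply to it directly. Bensaid, Poëtte and Turpault [4] write Momentum as
$$v_{n+1}=(1-\bar\beta\eta_n)v_n+\eta_n\nabla\mathcal R(\theta_n),\qquad \theta_{n+1}=\theta_n-\eta_nv_{n+1},$$
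and ask instead for a sufficient decrease of the energy $V(\theta,v)=\mathcal R(\theta)+\|v\|^2/2$. Their backtracking has a *memory*: the search for $\eta_n$ starts from a fixed multiple of $\eta_{n-1}$. The resulting optimizer, Adaptive Momentum, needs no smoothness constant.

**Momentum review**

Convergence theorems for the iterates in the non-convex setting usually assume a Lipschitz gradient.

- For constant hyperparameters, see [16] under a global Lipschitz condition and [11] under a local one. Prescribed decaying steps are treated in [10].
- For Adaptive Momentum, [4] proves convergence to a critical point when $\mathcal R$ is coercive, $V$ is Łojasiewicz and $\nabla\mathcal R$ is locally Lipschitz. The rate is linear for the exponent $\alpha=1/2$. The Lipschitz condition serves to keep the steps away from zero. A companion paper [5] studies similar linesearches for explicit Euler schemes.

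**Beyond Lipschitz gradients**

A linesearch can often adapt to the degree of smoothness as well as to its constant [14]. The Łojasiewicz argument for descent methods does not need a Lipschitz gradient [1, 15]. With a $\gamma$-Hölder gradient, gradient methods reach $\|\nabla\mathcal R\|\le\varepsilon$ in $O(\varepsilon^{-(1+\gamma)/\gamma})$ iterations [7, 19].

Noll and Rondepierre [15] observed that memorizing the step complicates the analysis for $C^1$ functions. Bensaid [3] bounds the complexity of GD with memory under generalized smoothness. Marumo and Takeda [13] analyse a different heavy ball method under Hölder continuity of the Hessian.

**Lower bounds**

Heavy ball does not attain the accelerated rates on smooth strongly convex functions with constant parameters [9], nor on smooth convex functions with predetermined ones [12]. These results do not cover steps chosen by a linesearch. We know of no earlier bound, upper or lower, for Adaptive Momentum with a Hölder gradient.

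This leaves a natural question: **how much of the theory of Adaptive Momentum survives below Lipschitz regularity, and at what cost?**

**Our results**

The hyperparameters are fixed and arbitrary, with Armijo constant $\lambda<1/2$. This includes the whole range of [4].

1. For $1/3<\gamma<1$ and $N\ge2$, we give **matching upper and lower bounds** on the iteration complexity (Theorem 3.4). It is polynomially worse than that of GD for each such $\gamma$.
2. For the same $\gamma$ and $N\ge3$, we give the **exact complexity under a Łojasiewicz inequality** with $\alpha\le1/2$ on the initial sublevel set (Theorem 3.5).
3. The convergence theorem of [4] **does not extend to $1/3$-Hölder gradients**, even on the line (Theorem 3.6).
4. **Without memory**, the complexity is polynomial for every $\gamma$, and polynomially smaller than with memory when $1/3<\gamma<1/2$ (Theorem 4.1).

Our examples prescribe the iterates first and interpolate a function afterwards, as Cartis, Gould and Toint [6] do for steepest descent. As in the cycles of [9], a turning velocity keeps the gradient away from zero. The additional difficulty is to force each decision of the linesearch while the ball repeatedly comes almost to rest and loses almost no energy.

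## 2. The Lyapunov Linesearch for Hölder Gradients

**Adaptive Momentum**

Fix $\bar\beta>0$, $0<\lambda<1/2$, $f_1>1$ and $f_2>1$. Let $v_0=0$, and write $g_n=\nabla\mathcal R(\theta_n)$ and $V_n=V(\theta_n,v_n)$. At iteration $n$, a step $0<\eta\le1/\bar\beta$ defines
$$\beta=1-\bar\beta\eta,\qquad v_\eta=\beta v_n+\eta g_n,\qquad\theta_\eta=\theta_n-\eta v_\eta .$$
The step is *accepted* if
$$V(\theta_\eta,v_\eta)-V_n\le-\lambda\bar\beta\eta\|v_\eta\|^2,\tag{2.1}$$
and *rejected* otherwise. The *trial steps* are $\eta_n^0f_1^{-i}$, $i=0,1,\dots$, where
$$\eta_0^0=1/\bar\beta,\qquad \eta_n^0=\min(f_2\eta_{n-1},1/\bar\beta)\quad(n\ge1).$$
The first accepted trial step is $\eta_n$, and $(\theta_{n+1},v_{n+1})=(\theta_{\eta_n},v_{\eta_n})$. This is Algorithm 1 of [4].

**Notation**

For $0<\gamma<1$, put
$$a=\frac{1-\gamma}{\gamma},\qquad [F]_\gamma=\sup_{\theta\ne\theta'}\frac{\|F(\theta)-F(\theta')\|}{\|\theta-\theta'\|^\gamma}.$$
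Thus $\gamma>1/2$ means $a<1$, and $\gamma>1/3$ means $a<2$. The letters $c,C$ denote positive constants that may depend on the hyperparameters and on the parameters of the function class. They never depend on the accuracy or on $n$. We write $x\asymp y$ for $cy\le x\le Cy$.

**The energy balance**

Expanding $\|v_\eta\|^2$ gives the identity
$$V(\theta_\eta,v_\eta)-V_n=D_\eta-Q_\eta,\tag{2.2}$$
where
$$D_\eta=\mathcal R(\theta_\eta)-\mathcal R(\theta_n)-g_n\cdot(\theta_\eta-\theta_n),\qquad Q_\eta=\tfrac12\eta^2\|g_n\|^2+\tfrac12(1-\beta^2)\|v_n\|^2 .$$
We also have $Q_\eta=\frac12\|v_\eta\|^2-\beta v_n\cdot v_\eta+\frac12\|v_n\|^2$, which is symmetric in $v_n$ and $v_\eta$. Since $1-\beta^2\ge\bar\beta\eta$,
$$2Q_\eta\ge\max\left(\eta^2\|g_n\|^2,\ \bar\beta\eta\|v_n\|^2,\ \bar\beta\eta\|v_\eta\|^2\right).\tag{2.3}$$

**Lemma 2.1.** *Let $[\nabla\mathcal R]_\gamma\le H$ and suppose that $\eta$ is rejected at iteration $n$. Then:*

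(i) $\|v_n\|\le C\eta^{1/a}$ *and* $\|g_n\|\le C\eta^{1/a-1/2}$;

(ii) *if $\|v_n\|\le\eta\|g_n\|$, then $\eta\ge c\|g_n\|^{a/2}$.*

*Proof.* By (2.1)–(2.3),
$$(1-2\lambda)Q_\eta<D_\eta\le H(\eta\|v_\eta\|)^{1+\gamma}.$$
The third bound in (2.3) gives $\|v_\eta\|\le C\eta^{1/a}$, hence $Q_\eta\le C\eta^{1+2/a}$. The other two bounds give (i). In case (ii), $\|v_\eta\|\le2\eta\|g_n\|$. Hence $\eta^2\|g_n\|^2\le C(\eta^2\|g_n\|)^{1+\gamma}$, which is the claim. ∎

The linesearch therefore terminates. Indeed, if all trial steps were rejected, (i) would give $v_n=0$ and (ii) would give $g_n=0$, in which case every step is accepted.

The exponent $1/a-1/2$ is positive exactly when $\gamma>1/3$. Only in that range does (i) turn a small rejected step into a small gradient.

## 3. Analysis of Adaptive Momentum

We use two assumptions, with fixed parameters $H,\Delta,\mu>0$ and $0<\alpha\le1/2$. Write $\mathcal R^*=\inf\mathcal R$.

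**Assumption 3.1.** $\mathcal R$ is $C^1$ on $\mathbb R^N$, $[\nabla\mathcal R]_\gamma\le H$ and $\mathcal R(\theta_0)-\mathcal R^*\le\Delta$.

**Assumption 3.2.** $\|\nabla\mathcal R(\theta)\|\ge\mu(\mathcal R(\theta)-\mathcal R^*)^{1-\alpha}$ whenever $\mathcal R(\theta)\le\mathcal R(\theta_0)$.

**Definition 3.3 (Complexities).** $K(\varepsilon)$ is the supremum of $\inf\{n:\|g_n\|\le\varepsilon\}$ over the pairs $(\mathcal R,\theta_0)$ satisfying Assumption 3.1. Likewise, $K_\alpha(\delta)$ is the supremum of $\inf\{n:\mathcal R(\theta_n)-\mathcal R^*\le\delta\}$ over the pairs satisfying both assumptions.

To an accuracy $\varepsilon$ we attach a time $\tau$, a speed $\sigma$, a length $\ell$ and, when $\gamma>1/3$, a second speed $\nu$:
$$\tau=\varepsilon^{a/2},\qquad\sigma=\varepsilon\tau,\qquad\ell=\tau\sigma=\varepsilon^{1/\gamma},\qquad\nu=\varepsilon^{2/(2-a)} .$$
As $\varepsilon\to0$ we have $\nu=o(\sigma)$, and
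$$\Phi(\varepsilon):=\frac1{\sigma^3}\int_\nu^\sigma\frac{ds}{s^a}\asymp
\begin{cases}
\varepsilon^{-\frac{(1+\gamma)^2}{2\gamma^2}}&\text{if }\frac12<\gamma<1,\\[3pt]
\varepsilon^{-9/2}\log(1/\varepsilon)&\text{if }\gamma=\frac12,\\[3pt]
\varepsilon^{-\frac{3+\gamma}{2\gamma}-\frac{1-\gamma}{3\gamma-1}}&\text{if }\frac13<\gamma<\frac12 .
\end{cases}\tag{3.1}$$

**Theorem 3.4.** *Let $1/3<\gamma<1$ and $N\ge2$. Then $K(\varepsilon)\asymp\Phi(\varepsilon)$ as $\varepsilon\to0$.*

**Theorem 3.5.** *Let $1/3<\gamma<1$, $0<\alpha\le1/2$ and $N\ge3$. Then $K_\alpha(\delta)\asymp\delta\,\Phi(\delta^{1-\alpha})$ as $\delta\to0$.*

*Proof.* See Appendix A for the upper bounds, which hold for every $N$ with constants independent of $N$. See Appendix B for the lower bounds. ∎

**Theorem 3.6.** *For every choice of hyperparameters as in Section 2, there are a function $\mathcal R:\mathbb R\to\mathbb R$ and a starting point such that:*

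- *$\mathcal R$ is coercive, and $\mathcal R'$ is bounded and $1/3$-Hölder;*
- *$\mathcal R$ has a single critical point, near which it is smooth with $\mathcal R''>0$;*
- *$|\mathcal R'(\theta_n)|\ge1/2$ for all $n$, and $(\theta_n,v_n)\to(\theta^*,0)$ with $\mathcal R'(\theta^*)\ne0$.*

*Consequently, if $\gamma\le1/3$ and $N\ge1$, then $K(\varepsilon)=\infty$ for all small $\varepsilon$.*

*Proof.* See Appendix B. ∎

In this example $V$ is Łojasiewicz with $\alpha=1/2$. The function thus meets all the hypotheses of the convergence theorem in [4, Section 3] except the local Lipschitz condition.

*Remark 1.* For Armijo GD, a rejected step satisfies $(1-\lambda)\eta\|g_n\|^2<H(\eta\|g_n\|)^{1+\gamma}$. With or without memory, the steps therefore stay above $c\varepsilon^a$ as long as the gradients exceed $\varepsilon$. Each iteration then gains $c\varepsilon^{2+a}$, so the complexity exponent is at most $2+a$. For $\gamma>1/2$, the exponent of Adaptive Momentum is $(2+a)^2/2$. For $\gamma=\alpha=1/2$, it needs of order $\delta^{-5/4}\log(1/\delta)$ iterations in the worst case, against $O(\delta^{-1/2})$ for GD.

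The proofs rest on four lemmas. The first extends Lemma 2.1(i) to iterations at which nothing is rejected.

**Lemma 3.7.** *Under Assumption 3.1 with $\gamma>1/3$, for all $n$,*
$$\eta_n\ge c\max\left(\|v_n\|,\ \|g_n\|^{2/(2-a)}\right)^a .$$

*Proof.* Since $V_n\le\mathcal R(\theta_0)$, we have $\|v_n\|^2\le2\Delta$. Evaluating $\mathcal R$ at $\theta_n-g_n/\|g_n\|$ shows that $\|g_n\|\le\Delta+H$.

Let $j\le n$ be the last iteration at which a step was rejected or $\eta_j=1/\bar\beta$. It exists because iteration $0$ qualifies. Then $\eta_k=f_2^{k-j}\eta_j$ for $j\le k\le n$, so $\sum_{k=j}^{n-1}\eta_k\le C\eta_n$. Lemma 2.1(i) applied to $f_1\eta_j$, or the bounds above if $\eta_j=1/\bar\beta$, gives
$$\|v_j\|\le C\eta_n^{1/a},\qquad\|g_j\|\le C\eta_n^{1/a-1/2}.$$
Let $\bar v$ and $\bar g$ be the maxima of $\|v_k\|$ and $\|g_k\|$ over $j\le k\le n$. Then
$$\bar v\le\|v_j\|+C\eta_n\bar g,\qquad \bar g\le\|g_j\|+C(\eta_n\bar v)^\gamma .$$
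Hence $\bar v\le C\eta_n^{1/a}+C\eta_n^{1+\gamma}\bar v^\gamma$. As $\eta_n\le1/\bar\beta$, this yields $\bar v\le C\eta_n^{1/a}$, and then $\bar g\le C\eta_n^{1/a-1/2}$. ∎

The following informal count explains $\Phi$. A gradient of norm $\varepsilon$ keeps its direction over a distance $\ell$. A ball almost at rest is therefore brought to speed $\sigma$ in time $\tau$, and loses an energy $\tau\sigma^2$ to friction. This can happen about $1/(\tau\sigma^2)$ times. On each occasion the ball spends a time $ds/\varepsilon$ at speed $s$, with steps of size at least $\max(s,\nu)^a$. The next lemma makes this rigorous.

**Lemma 3.8.** *Under Assumption 3.1 with $\gamma>1/3$, let $\varepsilon$ be small. Let $I$ be an interval of indices such that $\|g_n\|\ge\varepsilon$ whenever $n\in I$ and $\|v_n\|\le\sigma/2$. If $V_n-\mathcal R^*\le E$ on $I$, then $I$ has at most $C(E+\sigma^2)\Phi(\varepsilon)$ elements.*

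*Proof.* See Appendix A. ∎

In particular $\liminf\|g_n\|=0$, so the exponent $1/3$ in Theorem 3.6 cannot be raised.

For the lower bounds, we prescribe the steps $\eta_n$ and approximate velocities $W_n\approx-v_n$.

**Definition 3.9 (Plan).** Let $C_0\ge1$ and $\varepsilon,\kappa>0$. Given steps $\eta_n$ and nonzero vectors $W_n$, $n\ge0$, put
$$\beta_n=1-\bar\beta\eta_n,\qquad h_n=\eta_n\|W_n\|,\qquad G_n=(\beta_nW_n-W_{n+1})/\eta_n .$$
They form a *plan* if the following hold for all $n$.

- **(P1)** $\eta_n$ is a trial step of iteration $n$, and it is the first one if $n$ is odd. Moreover $\eta_n\le C_0\kappa$ and $\eta_n\le C_0\eta_{n+1}$.
- **(P2)** $\varepsilon/C_0\le\|G_n\|\le C_0\varepsilon$, $\ \eta_n\varepsilon\le C_0\kappa\|W_n\|$ and $h_n\le C_0\kappa\varepsilon^{1/\gamma}$.
- **(P3)** $\eta_n^2\varepsilon^2+\eta_n\|W_n\|^2\le C_0h_n^{1+\gamma}$.
- **(P4)** Take any path $\theta_0=0$, $\theta_{n+1}=\theta_n+s_n\eta_nW_{n+1}$ with $s_n\in[1/2,1]$. Then $h_n\le C_0\|\theta_m-\theta_n\|$ for $m\ne n$. Moreover, there is a $C^1$ function $\mathcal B$ with $\|\nabla\mathcal B\|\le C_0\varepsilon$ and $[\nabla\mathcal B]_\gamma\le C_0$ such that, along the whole path,
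$$\nabla\mathcal B(\theta_n)=G_n,\qquad\mathcal B(\theta_{n+1})-\mathcal B(\theta_n)=G_n\cdot(\theta_{n+1}-\theta_n).$$

Small bumps added to $\mathcal B$ make the linesearch follow the plan.

**Lemma 3.10.** *There are $\kappa_0$ and $C$, depending only on $C_0$, $\gamma$ and the hyperparameters, with the following property. For every plan with $\kappa\le\kappa_0$, there are a path as in (P4) and smooth functions $u_n$, supported in disjoint closed balls centred at the $\theta_n$, such that:*

(a) *$u=\sum_{n\ge1}u_n$ is $C^1$, with $\|\nabla u\|\le\varepsilon/(2C_0)$ and $[\nabla u]_\gamma\le C$. Also $\|\nabla u_0\|+h_0^\gamma[\nabla u_0]_\gamma\le C\|W_0\|/\eta_0$.*

(b) *On $\mathcal R=\mathcal B+u_0+u$, Adaptive Momentum started at $0$ has steps $\eta_n$ and iterates $\theta_n$, and*
$$\|g_n\|\ge\frac{\varepsilon}{2C_0},\qquad\|v_n\|\le\|W_n\|,\qquad V_n-V_{n+1}\le C\left(\eta_n^2\varepsilon^2+\eta_n\|W_n\|^2\right).$$

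*Proof.* See Appendix B. ∎

Theorem 3.6 uses a plan in which the ball climbs a constant slope and never gets past its turning point. For $\gamma>1/3$, we use a planar motion whose speed drops periodically from about $\sigma$ to $\nu$.

**Lemma 3.11.** *Let $1/3<\gamma<1$. For every small $\varepsilon$ there is a $C^1$ function $S$ on $\mathbb R^2$, with $\|\nabla S\|\le C\varepsilon$ and $[\nabla S]_\gamma\le C$, on which Adaptive Momentum started at $0$ satisfies, for all $n$,*
$$\|\nabla S(\theta_n)\|\ge c\varepsilon,\qquad S(\theta_0)-S(\theta_n)\le C\left(\sigma^2+\frac n{\Phi(\varepsilon)}\right).$$

*Proof.* See Appendix B. ∎

## 4. Discussion on the Memory

The values of $\bar\beta,\lambda,f_1,f_2$ affect only the constants in Section 3. The picture changes with *classical backtracking*, where $\eta_n^0=1/\bar\beta$ at every iteration.

**Theorem 4.1.** *Let $0<\gamma<1$ and let Assumption 3.1 hold. With the test (2.1) and classical backtracking, a point with $\|g_n\|\le\varepsilon$ is reached within $O\big(\varepsilon^{-(1+\gamma)^2/(2\gamma^2)}\big)$ iterations. Each of them uses $O(\log(1/\varepsilon))$ evaluations of $\mathcal R$.*

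*Proof.* See Appendix C. ∎

Memory is meant to save evaluations, and [4, Section 5] shows that it keeps their mean number per iteration bounded in the Lipschitz case. Theorems 3.4, 3.6 and 4.1 show what it can cost in the worst case.

- For $\gamma=1/2$, it multiplies the number of iterations by at least a logarithm.
- For $1/3<\gamma<1/2$, it increases the numbers of iterations and of evaluations by a power of $1/\varepsilon$. At $\gamma=2/5$, the iteration exponent is $7.25$ with memory and at most $6.125$ without.
- For $\gamma\le1/3$, it turns a polynomial method into one that can fail.

The reason is that near a turning point a short step can be rejected while a much longer one would be accepted. Classical backtracking tries the longer step first.

## 5. Conclusion

We have determined the order of the worst-case complexity of Adaptive Momentum for every Hölder exponent $\gamma<1$, in dimension at least two. The energy linesearch adapts to low regularity less well than the Armijo rule for GD, and its memory creates transitions at $\gamma=1/2$ and $\gamma=1/3$.

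The examples depend on the hyperparameters and, in Theorems 3.4 and 3.5, on the accuracy. They say nothing about random starting points. We do not prove that the bound of Theorem 4.1 is attained.

## Appendix A. Upper bound proofs

### Proof of Lemma 3.8

Since $(1+a)\gamma=1$, we can fix $c_0\in(0,1]$ such that $s_q=c_0q^{1+a/2}$ satisfies
$$\bar\beta s_q\le q/4,\qquad H(8s_q^2/q)^\gamma\le q/2\qquad\text{for }0<q\le\Delta+H .$$
Call $n\in I$ *slow* if $\|v_n\|\le c_0\sigma/2$, and *fast* otherwise.

*Part 1: fast indices.* If $n>\min I$ is fast, then $\eta_{n-1}\ge\eta_n/f_2$ and Lemma 3.7 give
$$V_{n-1}-V_n\ge\lambda\bar\beta\eta_{n-1}\|v_n\|^2\ge c\sigma^{2+a}.$$
As $\Phi(\varepsilon)\ge c\sigma^{-2-a}$, there are at most $1+CE\Phi(\varepsilon)$ fast indices.

*Part 2: one block.* Let $n$ be slow, $q=\|g_n\|\ge\varepsilon$ and $e=g_n/q$. Let $m>n$ be the first index with $\|v_m\|>s_q$, possibly infinite. We claim that for $n\le k<m$,
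$$\|g_k-g_n\|\le q/2,\qquad(v_{k+1}-v_k)\cdot e\ge\eta_kq/4,\qquad\|v_{k+1}-v_k\|\le2q\eta_k .\tag{A.1}$$
The first inequality implies the other two, because $v_{k+1}-v_k=\eta_k(g_k-\bar\beta v_k)$. If (A.1) holds before $k$, summing the second inequality gives $\sum_{i=n}^{k-1}\eta_i\le8s_q/q$. Thus $\|\theta_k-\theta_n\|\le8s_q^2/q$, and the first inequality holds at $k$. This proves the claim.

The numbers $z_k=v_k\cdot e$ increase along the block $[n,m)$. At a slow index, Lemma 3.7 gives
$$z_{k+1}-z_k\ge c\varepsilon\max(|z_k|,\nu)^a .$$
For $\nu\le s\le1$, at most $1+Cs^{1-a}/\varepsilon$ slow indices of the block therefore satisfy $s\le\max(|z_k|,\nu)<2s$. The term $1$ can be absorbed, since $\varepsilon\le s^{1-a/2}\le s^{1-a}$. Summing over $s=2^i\nu\le\sigma/2$ shows that the block contains at most $C\sigma^3\Phi(\varepsilon)/\varepsilon$ slow indices.

*Part 3: the number of blocks.* Suppose $m$ is finite, and let $j$ be the last index of the block with $\|v_j\|\le s_q/2$. By (A.1), $\sum_{k=j}^{m-1}\eta_k\ge s_q/(4q)$. Since $\|v_{k+1}\|>s_q/2$ for these $k$,
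$$V_n-V_m\ge\lambda\bar\beta\frac{s_q^3}{16q}\ge c\frac{\sigma^3}{\varepsilon}.$$
Cover the slow indices by disjoint blocks, starting each at the first slow index not yet covered. There are at most $1+CE\varepsilon/\sigma^3$ blocks, hence at most $C(\tau\sigma^2+E)\Phi(\varepsilon)$ slow indices. Since $\tau\le1$ and $\sigma^2\Phi(\varepsilon)\ge c$, the lemma follows. ∎

### Upper bounds in Theorems 3.4 and 3.5

For Theorem 3.4, apply Lemma 3.8 with $E=\Delta$ to the indices preceding the first gradient of norm at most $\varepsilon$.

For Theorem 3.5, associate with $E>0$ the accuracy $\varepsilon=\mu(E/4)^{1-\alpha}$. Since $\alpha\le1/2$, we have $\sigma^2=o(E)$. Fix $E_0$ such that, for $E\le E_0$, Lemma 3.8 applies and $\sigma^2\le E$. If $V_n-\mathcal R^*>E/2$ and $\|v_n\|\le\sigma/2$, then $\mathcal R(\theta_n)-\mathcal R^*\ge E/4$, so $\|g_n\|\ge\varepsilon$.

Consequently, at most $C$ indices have $V_n-\mathcal R^*>E_0/2$. For $E\le E_0$, at most $CE\,\Phi(E^{1-\alpha})$ indices have $E/2<V_n-\mathcal R^*\le E$. Sum over $E=2^i\delta\le E_0$, $i\ge1$. The exponents of $1/\varepsilon$ in (3.1) exceed $2$, so the sum is $O(\delta\,\Phi(\delta^{1-\alpha}))$. ∎

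## Appendix B. Lower bound proofs

We repeatedly use the following fact: if $\|\nabla f\|\le B$ and $\|\nabla^2f\|\le B/h$ everywhere, then $[\nabla f]_\gamma\le2Bh^{-\gamma}$.

### Proof of Lemma 3.10

We choose a large $M\ge3C_0$, and then $\kappa$ small in terms of $M$. Within this proof, $c$ and $C$ depend on neither. By (P1) and (P2),
$$\|W_{n+1}-W_n\|\le C\kappa\|W_n\|,\qquad h_{n+1}\asymp h_n,\qquad h_n^\gamma\le C\kappa^\gamma\varepsilon .\tag{B.1}$$

*Part 1: the function.* Put $\xi_0=1$, $\xi_n=0$ for odd $n$, and $\xi_n=M\eta_nh_n^\gamma/\|W_n\|$ for even $n\ge2$. For $n\ge1$ we have $\xi_n\le CM\kappa^{1+\gamma}\le\kappa$. Define
$$w_n=(1-\xi_n)W_n,\qquad\theta_{n+1}=\theta_n+\eta_nw_{n+1},$$
$$g_n=\frac{\beta_nw_n-w_{n+1}}{\eta_n},\qquad A_n=\frac{\|W_n\|^2-\|w_n\|^2}2 .$$
With $\theta_0=0$ this is a path as in (P4), which provides $\mathcal B$. We have
$$g_n-G_n=(\xi_{n+1}W_{n+1}-\beta_n\xi_nW_n)/\eta_n .\tag{B.2}$$
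For $n\ge1$, it follows that $\|g_n-G_n\|\le CMh_n^\gamma$, and $0\le A_n\le Mh_n^{1+\gamma}$. Also $\|g_0-G_0\|\le\|W_0\|/\eta_0$ and $A_0=\|W_0\|^2/2$.

Take a smooth $\chi$ with values in $[0,1]$, supported in the unit ball and equal to $1$ near $0$. Set
$$u_n(\theta)=\big[A_n+(g_n-G_n)\cdot(\theta-\theta_n)\big]\,\chi\big(M(\theta-\theta_n)/h_n\big).$$
The balls of centre $\theta_n$ and radius $h_n/M$ are disjoint by (P4). The function $u_0$ is nonnegative, and it satisfies the bound in (a) once $M$ is fixed. For $n\ge1$,
$$u_n\ge-Ch_n^{1+\gamma},\qquad\|\nabla u_n\|\le CM^2h_n^\gamma\le\frac{\varepsilon}{2C_0},\qquad\|\nabla^2u_n\|\le CM^3h_n^{\gamma-1}.\tag{B.3}$$
As the supports are disjoint, the gradients of the partial sums of $u$ are bounded by $\varepsilon/(2C_0)$ and have Hölder seminorm at most $CM^3$. Ascoli's theorem gives (a).

By construction, $\nabla\mathcal R(\theta_n)=g_n$. The pairs $(\theta_n,v_n)$ with $v_n=-w_n$ obey the Momentum recursion, $v_0=0$, and
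$$V_n=\mathcal B(\theta_n)+\|W_n\|^2/2 .$$
The lower bound on $\|g_n\|$ follows from (a) for $n\ge1$, and from $\|g_0\|=\|W_1\|/\eta_0\ge c\varepsilon/\kappa$.

*Part 2: $\eta_n$ is accepted.* Let $Q_n=\frac12\eta_n^2\|G_n\|^2+\frac12(1-\beta_n^2)\|W_n\|^2$. By (P4) and the computation behind (2.2),
$$V_{n+1}-V_n=-Q_n-\xi_{n+1}\eta_n\,G_n\cdot W_{n+1}.$$
The last term has modulus at most $CM\kappa^\gamma\eta_n^2\varepsilon^2\le(1-2\lambda)Q_n$. Therefore, as in (2.3),
$$2Q_n\ge V_n-V_{n+1}\ge2\lambda Q_n\ge\lambda\bar\beta\eta_n\|W_{n+1}\|^2\ge\lambda\bar\beta\eta_n\|v_{n+1}\|^2 .$$
This proves acceptance and the last estimate of (b).

*Part 3: larger trial steps are rejected.* They exist only for even $n$, and have the form $\eta=k\eta_n$ with $k\ge f_1$. We show that they increase the energy.

For $n=0$, we have $v_\eta=-kW_1$ and $\theta_\eta=k^2\eta_0W_1$. Since $u_0\ge0$, $u(0)=0$ and $\mathcal B+u$ is $C\varepsilon$-Lipschitz,
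$$V(\theta_\eta,v_\eta)-V_0\ge\tfrac12k^2\|W_1\|^2-\tfrac12\|W_0\|^2-Ck^2\eta_0\varepsilon\|W_1\|\ge\tfrac12\big[(1-C\kappa)k^2-1\big]\|W_0\|^2>0 .$$

For even $n\ge2$, (P1) gives $k\le f_2C_0$. Since $-v_\eta=w_n+k(w_{n+1}-w_n)$, (B.1) yields
$$\|\theta_\eta-\theta_n-k\eta_nW_n\|\le C\kappa h_n .\tag{B.4}$$
If $\theta_\eta$ lies in the support of $u_m$ with $m\ne n$, then $h_m/C_0\le h_m/M+Ch_n$, so $h_m\le Ch_n$. In all cases, (B.3) and $u_0\ge0$ give $(u_0+u)(\theta_\eta)\ge-Ch_n^{1+\gamma}$.

By (B.2), $G_n-g_n=\beta_nMh_n^\gamma W_n/\|W_n\|$. Using $[\nabla\mathcal B]_\gamma\le C_0$ and (B.4), we get
$$D_\eta\ge-Ch_n^{1+\gamma}-A_n+(G_n-g_n)\cdot(\theta_\eta-\theta_n)\ge\big[M\big((1-C\kappa)f_1-1\big)-C\big]h_n^{1+\gamma}.$$
On the other hand, $\|g_n\|\le C\varepsilon$ and (P3) give $Q_\eta\le Ch_n^{1+\gamma}$. Thus $D_\eta>Q_\eta$ for $M$ large and $\kappa$ small. ∎

### Choosing the steps

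Both plans below select their steps from targets $\bar\eta_n\le1/\bar\beta$. For odd $n$, $\eta_n$ is the first trial step. For even $n$, it is the first trial step not exceeding $\bar\eta_n$. As long as consecutive targets satisfy $\bar\eta_{n-1}/2\le\bar\eta_n\le f_2\bar\eta_{n-1}$, we have
$$\bar\eta_n/f_1<\eta_n\le2f_2\bar\eta_n .\tag{B.5}$$
Indeed, the first trial step exceeds $\bar\eta_n/f_1$ by induction, which gives the lower bound. The upper bound is clear for even $n$, and follows from $\eta_n\le f_2\bar\eta_{n-1}$ for odd $n$.

### Proof of Theorem 3.6

Take $N=1$, $\gamma=1/3$, $\varepsilon=1$ and
$$W_0=\kappa,\qquad\bar\eta_n=W_n^2,\qquad W_{n+1}=\beta_nW_n-\eta_n,$$
so that $G_n=1$. For small $\kappa$, induction gives (B.5) together with $(1-C\kappa)W_n\le W_{n+1}<W_n$. Hence $\eta_n\asymp W_n^2$ and $h_n\asymp W_n^3$.

Conditions (P1) and (P2) follow, and both sides of (P3) have order $W_n^4$. Every path is increasing, so (P4) holds with $\mathcal B(\theta)=\theta$. The constant $C_0$ does not depend on $\kappa$, so Lemma 3.10 applies for small $\kappa$.

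Since $\eta_n\le W_n-W_{n+1}$, the series $\sum\eta_n$ converges. Thus $W_n\to0$, $v_n\to0$, and $\theta_n$ increases to a finite limit $\theta^*$. Choose $z$ between the intervals supporting $u_0$ and $u_1$. On $[z,\infty)$ we have $1/2\le\mathcal R'\le3/2$. Moreover,
$$\mathcal R'(0)=-W_1/\eta_0<-1,\qquad\mathcal R(0)=\kappa^2/2>z=\mathcal R(z),$$
because $z<\theta_1\le C\kappa^3$.

By Part 3 above, all trial points lie in $[\theta_1,\infty)$. We may therefore change $\mathcal R$ to the left of $z$ without changing the run, provided we keep $\mathcal R(0)$ and $\mathcal R'(0)$. Choose there a smooth derivative that is a negative constant near $-\infty$, equals $1$ near $z$, and has a single zero, which is simple and lies in $(0,z)$. Give it the prescribed negative value at $0$ and the prescribed negative integral over $[0,z]$. The resulting function has all the stated properties.

Finally, we use a scaling. For $0<\zeta\le1$, replace $\mathcal R$ by
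$$\mathcal R_\zeta(\theta)=\zeta^2\mathcal R(\theta/\zeta).\tag{B.6}$$
The steps are unchanged. Iterates and gradients are multiplied by $\zeta$, values by $\zeta^2$, and $[\nabla\mathcal R]_\gamma$ by $\zeta^{1-\gamma}$. A bounded $1/3$-Hölder derivative is $\gamma$-Hölder for every $\gamma\le1/3$, so Assumption 3.1 holds for small $\zeta$. Adding variables on which the function does not depend covers every $N$. ∎

### Proof of Lemma 3.11

We take $\kappa$ small, and then $\varepsilon$ small in terms of $\kappa$. In Parts 1–3, the constants do not depend on $\kappa$.

*Part 1: the plan and conditions (P1)–(P3).* Let $r=(1+\gamma)/(1-\gamma)=1+2/a$. Then $r>2$ and $\sigma=\tau^r$. Complete the arc
$$X(\phi)=|\phi|^r,\qquad Y(\phi)=\phi\qquad(|\phi|\le1)$$
into a $2\pi$-periodic $C^2$ curve with $(X',Y')\ne0$ everywhere and $X>0$ outside $2\pi\mathbb Z$. Let $\langle\phi\rangle$ be the distance from $\phi$ to $2\pi\mathbb Z$, and set
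$$W(\phi)=\big(\nu+\sigma X(\phi),\ \sigma Y(\phi)\big).$$
Then $\|W(\phi)\|\ge\nu$ and $\|W(\phi)\|\asymp\nu+\sigma\langle\phi\rangle$. Starting from $\phi_0=\pi$, define
$$W_n=W(\phi_n),\qquad\bar\eta_n=\max\big(\|W_n\|^a,\ 2^{-n}\kappa\tau\big),\qquad\phi_{n+1}=\phi_n+\eta_n\big(1/\tau-\bar\beta Y(\phi_n)\big).$$
Thus $\phi_{n+1}-\phi_n\asymp\eta_n/\tau$. The ratio $\sigma^a/\tau$ is a positive power of $\varepsilon$, so $\bar\eta_n\le\kappa\tau$.

Call $n$ *steady* if $\bar\eta_n=\|W_n\|^a$, and *transient* otherwise. Assume (B.5) up to index $n$.

- If $n$ is transient, then $2^{-n}\kappa\tau>\nu^a$, so $n\le C\log(1/\varepsilon)$. Hence $\phi_n-\pi\le C\kappa+Cn\sigma^a/\tau\le1$ and $\|W_n\|\asymp\sigma$. This gives $\eta_n\varepsilon\le C\kappa\|W_n\|$. It also gives $\eta_n^2\varepsilon^2\le Ch_n^{1+\gamma}$, because $\eta_n\le C\tau$ and $\tau^2\varepsilon^2=(\tau\sigma)^{1+\gamma}$.
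- If $n$ is steady, we use $\varepsilon=\nu^{1-a/2}\le\|W_n\|^{1-a/2}$. This gives $\eta_n\varepsilon\le C\|W_n\|^{1+a/2}\le\kappa\|W_n\|$ and
$$\eta_n^2\varepsilon^2\le C\eta_n\|W_n\|^2 .\tag{B.7}$$

In both cases $\|W_{n+1}-W_n\|\le C\eta_n\varepsilon\le C\kappa\|W_n\|$. Hence $\bar\eta_{n+1}/\bar\eta_n\in[1/2,f_2]$, and (B.5) holds for all $n$ by induction. Since $\eta_n\ge c\|W_n\|^a$, we also have $\eta_n\|W_n\|^2\le Ch_n^{1+\gamma}$. This proves (P1), (P3) and the last two bounds of (P2).

Now put $\Gamma=-(1/\tau-\bar\beta Y)W'-\bar\beta W$. Then $\|\Gamma\|\asymp\varepsilon$, because $\sigma=o(\varepsilon)$. Taylor's formula and (P3) give
$$\|G_n-\Gamma(\phi_n)\|\le C\eta_n\varepsilon^2/\sigma\le C\min(\kappa\varepsilon,\ h_n^\gamma).\tag{B.8}$$
This completes (P2).

For $\langle\phi\rangle\le1$, the second component of $\Gamma$ equals $-\varepsilon$. Differentiating the first component, we obtain for all $\phi$
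$$\|\Gamma'(\phi)\|\le C\varepsilon\langle\phi\rangle^{r-2}.\tag{B.9}$$
The recursion for $\phi_n$ also shows that
$$\text{the second component of }G_n\text{ is exactly }-\varepsilon\text{ when }\langle\phi_n\rangle\le1/2 .\tag{B.10}$$

*Part 2: separation.* Let $\theta_n=(x_n,y_n)$ be a path as in (P4). The sequence $x_n$ increases to infinity. Fix $n<m$ and set
$$d=\phi_m-\phi_n,\qquad p=\max_{\phi_n\le\phi\le\phi_m}\langle\phi\rangle .$$
Note that $d\le2p$ unless $p=\pi$.

Since $\sigma(\phi_{k+1}-\phi_k)\le C\kappa\|W_k\|$, the quantity $\nu+\sigma\langle\phi\rangle$ varies by a bounded factor on each $[\phi_k,\phi_{k+1}]$. So does $\nu+\sigma X(\phi)$, which is comparable to $\nu+\sigma(\nu/\sigma+\langle\phi\rangle)^r$. Therefore
$$x_m-x_n\ge c\tau\int_{\phi_n}^{\phi_m}(\nu+\sigma X)\,d\phi\ge c\,\tau d\,(\nu+\sigma p^r).\tag{B.11}$$
We claim that
$$\max_{n\le k\le m}h_k\le C\|\theta_m-\theta_n\| .\tag{B.12}$$
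Since $h_m\asymp h_{m-1}$, the claim holds whenever
$$\sum_{k=n}^{m-1}h_k\le C\|\theta_m-\theta_n\| .\tag{B.13}$$
If $p\ge1/2$ or $\sigma p\le\nu$, then (B.13) follows from (B.11). If $p<1/2$ and $[\phi_n,\phi_m]$ misses $2\pi\mathbb Z$, then (B.13) holds because both coordinates are monotone between $n$ and $m$.

In the remaining case, the two points lie on either side of a turning point. The indices between them are steady, $d\ge p$ and $\sigma p>\nu$. With $t=\tau p$, we get
$$h_k\le C(\sigma p)^{1+a}=C(\varepsilon t)^{1+a},\qquad x_m-x_n\ge ct(\nu+t^r)\ge ct^{1+a}\nu^{1-a/r}.$$
Since $\nu^{1-a/r}=\varepsilon^{2(1+a)/(2+a)}\ge\varepsilon^{1+a}$, (B.12) follows.

*Part 3: interpolation.* Let $n\le j,k\le m$. By (B.9), the bound $\|\Gamma\|\le C\varepsilon$ and the identity $r-1-\gamma=r\gamma$,
$$\|\Gamma(\phi_k)-\Gamma(\phi_j)\|\le C\varepsilon p^{r-2}\min(d,p)\le C(\ell dp^r)^\gamma\le C(x_m-x_n)^\gamma .$$
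Together with (B.8), (B.12) and (P2), this gives
$$\|G_k-G_j\|\le C\min\big(\varepsilon,\|\theta_m-\theta_n\|^\gamma\big).\tag{B.14}$$
Define $B_0=0$ and $B_{k+1}=B_k+G_k\cdot(\theta_{k+1}-\theta_k)$. For $j\in\{n,m\}$,
$$B_m-B_n-G_j\cdot(\theta_m-\theta_n)=\sum_{k=n}^{m-1}(G_k-G_j)\cdot(\theta_{k+1}-\theta_k).$$
If $p\ge1/2$, we bound this sum by (B.13) and (B.14). If $p<1/2$, only the first coordinates contribute, by (B.10), and $x_k$ is increasing. In both cases,
$$|B_m-B_n-G_j\cdot(\theta_m-\theta_n)|\le C\min\big(\varepsilon,\|\theta_m-\theta_n\|^\gamma\big)\,\|\theta_m-\theta_n\| .\tag{B.15}$$

We use the Whitney–Glaeser extension theorem [8, 18]:

> Let $f$ and $G$ be defined on a closed subset of $\mathbb R^2$, and suppose that $\|G(x)-G(y)\|\le L\|x-y\|^\gamma$ and $|f(x)-f(y)-G(y)\cdot(x-y)|\le L\|x-y\|^{1+\gamma}$ for all $x,y$ in this set. Then some $F\in C^1(\mathbb R^2)$ satisfies $F=f$ and $\nabla F=G$ on the set, with $[\nabla F]_\gamma\le CL$, where $C$ depends only on $\gamma$.

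By (B.14) and (B.15), it applies to the data $(B_n,G_n)$ on the closed set $\Theta=\{\theta_n:n\ge0\}$.

It remains to bound the gradient far from $\Theta$. By (B.15), the map $\theta_n\mapsto B_n$ is $C\varepsilon$-Lipschitz. Extend it to the plane with the same constant and mollify it at scale $\ell$. The result $F_1$ satisfies
$$\|\nabla F_1\|\le C\varepsilon,\qquad\|\nabla^2F_1\|\le C\varepsilon/\ell,\qquad|F_1(\theta_n)-B_n|\le C\varepsilon\ell .$$
Since $\ell^\gamma=\varepsilon$, within distance $4\ell$ of $\Theta$ we have $\|\nabla(F-F_1)\|\le C\varepsilon$ and $|F-F_1|\le C\varepsilon\ell$.

Take a cutoff $\chi$ equal to $1$ within distance $\ell$ of $\Theta$ and to $0$ beyond $3\ell$, with $\|\nabla^i\chi\|\le C\ell^{-i}$ for $i\le2$. Set $\mathcal B=F_1+\chi(F-F_1)$. This function interpolates the data, and $\|\nabla\mathcal B\|\le C\varepsilon$. The bound $[\nabla\mathcal B]_\gamma\le C$ follows from the gradient bound for points more than $\ell$ apart, and from the product rule for closer points. This proves (P4).

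*Part 4: the count.* Fix $\kappa$ so that Lemma 3.10 applies, and let $S=\mathcal B+u_0+u$. Now $\|W_0\|/\eta_0\asymp\varepsilon$ and $h_0\asymp\ell$, so $S$ has the required regularity. The lower bound on the gradients is part of Lemma 3.10.

Write $t_n=\sum_{k<n}\eta_k$. The transient indices contribute at most $C\sigma^2$ to $\sum\eta_k^2\varepsilon^2$. By Lemma 3.10(b) and (B.7),
$$S(\theta_0)-S(\theta_n)=V_0-V_n+\|v_n\|^2/2\le C\sigma^2(1+t_n).\tag{B.16}$$
For a steady index $k$, the integral of $\|W\|^{-a}$ over $[\phi_k,\phi_{k+1}]$ is at most $C/\tau$. Over a full period it is at least
$$c\int_0^1(\nu+\sigma\phi)^{-a}\,d\phi\ge c\sigma^2\Phi(\varepsilon).$$
All indices with $\phi_k>\pi+1$ are steady. Hence $\phi_n\le C+Cn/(\tau\sigma^2\Phi(\varepsilon))$. Since $t_n\le C\tau\phi_n$, (B.16) gives the result. ∎

### Lower bounds in Theorems 3.4 and 3.5

*Part 1: truncation.* Let $S$ be given by Lemma 3.11, and let $\delta$ satisfy $\sigma^2=o(\delta)$. Add a constant so that $S(\theta_0)=2\delta$. Then $S(\theta_n)>\delta$ for $n\le c\delta\Phi(\varepsilon)$. Define
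$$\Lambda(s)=s\quad(s\ge\delta),\qquad\Lambda(s)=\delta\big(1+\alpha(s/\delta-1)\big)_+^{1/\alpha}\quad(s\le\delta).$$
We have $\Lambda(s)\ge\max(s,0)$ and $\Lambda'=\min\big(1,(\Lambda/\delta)^{1-\alpha}\big)$. As $\alpha\le1/2$, the derivative $\Lambda'$ is $C/\delta$-Lipschitz. Therefore $\mathcal R=\Lambda\circ S$ is nonnegative and
$$[\nabla\mathcal R]_\gamma\le C+C\varepsilon(\varepsilon/\delta)^\gamma=C+C(\sigma^2/\delta)^\gamma\le C .$$
Up to index $c\delta\Phi(\varepsilon)$, the values and gradients at the iterates are unchanged, and the values at rejected points have not decreased. The runs on $\mathcal R$ and on $S$ thus coincide up to that index.

*Part 2: Theorem 3.4.* Take $\delta=1$ and $\alpha=1/2$. The first $c\Phi(\varepsilon)$ gradients have norm at least $c\varepsilon$. The scaling (B.6), with a small $\zeta$ independent of $\varepsilon$, enforces Assumption 3.1. Multiplying the accuracy by a constant does not change the order of $\Phi$, so $K(\varepsilon)\ge c\Phi(\varepsilon)$.

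*Part 3: Theorem 3.5.* We first remove the small gradients of $S$ with a third variable. By Hölder continuity, $\|\nabla S\|\ge c\varepsilon$ within a distance $c\ell$ of the iterates. Take a cutoff $\chi$ with values in $[0,1]$, supported in that neighbourhood and equal to $1$ at the iterates, with $\|\nabla^i\chi\|\le C\ell^{-i}$ for $i\le2$. Set
$$\hat S(\theta,z)=S(\theta)+\varepsilon z-\varepsilon\ell\,\chi(\theta)\arctan(z/\ell).$$
Then $\|\nabla\hat S\|\le C\varepsilon$, $[\nabla\hat S]_\gamma\le C$ and
$$\partial_z\hat S=\varepsilon\left(1-\frac{\chi(\theta)}{1+z^2/\ell^2}\right).$$
We have $\hat S(\cdot,0)=S$ and $\partial_z\hat S(\theta_n,0)=0$. The run on $\hat S$ therefore stays in the plane $z=0$ and reproduces the run on $S$.

Fix a small constant $c_1>0$. If $\chi(\theta)=0$ or $|z|\ge c_1\ell$, then $\partial_z\hat S\ge c\varepsilon$. Otherwise, $\|\nabla_\theta\hat S\|\ge\|\nabla S\|-Cc_1\varepsilon\ge c\varepsilon$. So $\|\nabla\hat S\|\ge c\varepsilon$ on all of $\mathbb R^3$.

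Take $\varepsilon=\omega\delta^{1-\alpha}$ with a large constant $\omega$, so that $\sigma^2=o(\delta)$ as $\delta\to0$. Apply Part 1 to $\hat S$. The function $\mathcal R=\Lambda\circ\hat S$ has infimum $0$, and on $\{\mathcal R\le2\delta\}$,
$$\|\nabla\mathcal R\|\ge c\varepsilon\min\big(1,(\mathcal R/\delta)^{1-\alpha}\big)\ge\tfrac12c\,\omega\,\mathcal R^{1-\alpha}.$$
Here $c$ does not depend on $\omega$, so Assumption 3.2 holds for large $\omega$. The first $c\delta\Phi(\varepsilon)$ iterates have values above $\delta$.

The scaling (B.6) enforces Assumption 3.1 and multiplies the Łojasiewicz constant by $\zeta^{2\alpha-1}\ge1$. Hence $K_\alpha(\delta)\ge c\,\delta\,\Phi(\delta^{1-\alpha})$. In both theorems, higher dimensions follow by adding unused variables. ∎

## Appendix C. Proof for classical backtracking

### Proof of Theorem 4.1

Let $\varepsilon$ be small, and consider the iterations preceding the first gradient of norm at most $\varepsilon$. Let $c_2$ be the constant of Lemma 2.1(ii), and let $\hat\eta$ be the largest number of the form $f_1^{-i}/\bar\beta$ strictly below $c_2\tau$. Then $\hat\eta\asymp\tau$ and $\hat\eta\varepsilon\asymp\sigma$.

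- If $\|v_n\|\le\hat\eta\varepsilon/2$, Lemma 2.1(ii) shows that $\hat\eta$ is accepted. Hence $\eta_n\ge\hat\eta$ and $\|v_{n+1}\|\ge\eta_n\|g_n\|-\|v_n\|\ge\hat\eta\varepsilon/2$.
- If $\|v_n\|>\hat\eta\varepsilon/2$, then either $\eta_n=1/\bar\beta$ or Lemma 2.1(i) applies to $f_1\eta_n$. Either way, $\eta_n\ge c\sigma^a$.

Since $\tau\ge\sigma^a$, we always have $\eta_n\ge c\sigma^a$. This bounds the number of trials per iteration by $C\log(1/\varepsilon)$.

Moreover, one of any two consecutive velocities has norm at least $c\sigma$. By (2.1), two consecutive iterations lower $V$ by at least $c\sigma^{2+a}$. The total decrease is at most $\Delta$, so the number of iterations is $O(\sigma^{-2-a})=O\big(\varepsilon^{-(1+\gamma)^2/(2\gamma^2)}\big)$. ∎
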